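# The Price of Requirements in the Covering Steiner Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the covering Steiner problem, each of several groups of vertices has an integer requirement of at most $K$, and we seek the cheapest tree containing the required number of vertices from every group. The case $K=1$ is the group Steiner problem. The guarantee of Konjevod and Ravi is $\log K$ times the guarantee for that case, and later work removed this factor from the worst-case bound. We show that when the tree and the groups are held fixed, requirements can increase the integrality gap by a power of $\log K$.

We construct trees with overlapping groups on which the group Steiner relaxation is exact for all costs and all subfamilies of groups. With requirements, the gap on the same trees and groups is $\Omega(\sqrt{\log K})$, even after adding every inequality that is valid for an individual group. These examples belong to a class on which we prove an upper bound of $O(\log K)$. For the weaker residual relaxations used by Konjevod and Ravi, this upper bound is tight to within $O(\log\log K)$: with one group on a tree, the best residual relaxation has worst-case gap $\Theta(\log K/\log\log K)$.

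## 1 Introduction

**1.1 Statement of the problem.** Let $T$ be a tree with root $r$, and let $g_1,\dots,g_m$ be sets of leaves, called *groups*. Their members are *terminals*, and the tree together with its groups is a *network*. An instance of the *covering Steiner problem* on this network consists of nonnegative edge costs and an integer *requirement* $0\le k_g\le |g|$ for each group. A solution is a subtree containing $r$ and at least $k_g$ terminals of each $g$. We write $\mathrm{OPT}$ for the least cost of a solution, $N$ for the largest group size, and $K$ for the largest requirement.

For the group Steiner problem, where $K=1$, Garg, Konjevod and Ravi [7] round a flow relaxation with a loss of $O(\log N\log m)$. Konjevod and Ravi [14] handle general requirements by solving a sequence of residual relaxations, and lose $O(\log N\log m\log K)$. After further work by Konjevod, Ravi and Srinivasan [15] and Even, Kortsarz and Slany [6], Gupta and Srinivasan [8] reached $O(\log N\log m)$. On general graphs, Belgi and Nutov [1], building on Hajiaghayi and Yun [9], recently obtained $O(\log^2m)$ for both problems.

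The known polylogarithmic lower bounds already hold for $K=1$. They are the $\Omega(\log^2m)$ integrality gap of Halperin, Kortsarz, Krauthgamer, Srinivasan and Wang [10] and the conditional $\log^{2-\epsilon}m$ hardness of Halperin and Krauthgamer [11]. The initial relaxation of [14] has gap $\Omega(K)$ with one group, but that example is repaired by knapsack cover inequalities [2, 13].

These results suggest that requirements cost only a constant factor once the relaxation is suitably strengthened. However, they compare the worst network for one problem with the worst network for the other. We compare the two problems on the same network. Call a network *exact* if the flow relaxation has value $\mathrm{OPT}$ for all costs and all requirements in $\{0,1\}$. How large can the gap become on an exact network when requirements up to $K$ are allowed?

The closest earlier work we know is that of Chakrabarty, Grant and Könemann [3]. They ask when a constant gap for a $0/1$ covering program carries over to its capacitated version. They, and Chan, Grant, Könemann and Sharpe [4], give positive answers for several structured classes.

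**1.2 Results.** Our main result is a family of exact networks on which the covering Steiner problem has integrality gap $\Omega(\sqrt{\log K})$ (Theorem 3.6). The bound holds for the *hull relaxation*, which imposes the full integer hull of each group separately. It persists if the solution need only meet a small fraction of the requirement for half of the groups.

The networks have a property that we call *left-nested*. Every left-nested network is exact, and its gap with requirements is $O(\log K)$, even against the best residual relaxation of [14]. For residual relaxations this is nearly optimal, since their worst-case gap with a single group is $\Theta(\log K/\log\log K)$ (Theorems 2.1, 4.2 and 4.3). The construction also gives $H$ families of groups on one tree, each exact, whose union has group Steiner gap $\Omega(H)$. This is the largest possible order.

Our lower bounds concern relaxations and are not hardness results. The main construction has group size at most $K^2$, but the number of groups is very large, so it does not conflict with the upper bounds in terms of $N$ and $m$. For the hull relaxation on left-nested networks, we leave the exponent of $\log K$ between $1/2$ and $1$.

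**1.3 Overview and contributions.** The construction encodes a game. A player explores a tree of height $H$ in depth-first order and pays $2^{-h}$ for entering a node at depth $h$. Each node carries a random subset of $H$ colors, which is revealed only when the player leaves its subtree. A color is collected if it appears along an entire explored path from the root to a leaf.

One color can be collected with high probability at cost $O(H)$, by trying children until one succeeds. We prove that collecting a constant fraction of the colors costs $\Omega(H^2)$. The proof follows a quadratic potential that counts the colors still worth pursuing.

We turn the game into a network by making one copy of each node for every possible history. Each color then gives an exact family of groups. To make all the groups exact together, we add to each group the terminals of smaller colors in its copy of the tree. Geometrically increasing requirements make these extra terminals nearly useless to a covering solution.

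Random subtrees with geometrically decreasing costs come from [10]. The new feature here is that the solution adapts to the history, which is what makes exactness possible. Geometrically increasing multiplicities were used by Eisenbrand, Kakimura, Rothvoß and Sanità [5] to hide set cover inside an ordered covering problem, giving a doubly logarithmic gap.

## 2 Linear programming formulations

**2.1 Assumptions.** We use the following conventions.

(1) An edge is identified with its lower endpoint $v$. Its cost is $c_v$, the parent is $p(v)$, and $T_v$ is the subtree at $v$. A vertex counts as its own ancestor.

(2) A *rooted subtree* is a subtree containing $r$. Logarithms are binary.

(3) Groups form an indexed family and may overlap. They can be made disjoint, as in [14], by attaching private copies of shared terminals at cost zero. This changes none of the optimal values below, but we then claim exactness only for costs that vanish on the new edges.

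**2.2 The relaxations.** Suppose a rooted subtree $S$ has already been bought, and let $k_g^S=\max\{0,k_g-|g\cap S|\}$. The *residual relaxation* has a variable $x_v$ for each vertex and a variable $z_t^g$ for each $t\in g\setminus S$. Writing $z^g(U)$ for the sum over terminals in $U$, it is

$$
\begin{aligned}
\mathrm{LP}(S)=\min\ &\sum_{v\notin S}c_vx_v\\
&x_v=1 &&\text{for } v\in S,\\
&0\le x_v\le x_{p(v)} &&\text{for } v\ne r,\\
&0\le z^g_t\le x_t &&\text{for all } g \text{ and } t\in g\setminus S,\\
&z^g(g\setminus S)=k^S_g &&\text{for all } g,\\
&z^g(T_v)\le k^S_g\,x_v &&\text{for all } g \text{ and } v.
\end{aligned}\tag{2.1}
$$

This is the program of [14] after contracting $S$, with the commodities of each group added together. Conversely, dividing $z^g$ equally among the commodities recovers their formulation. For $S=\{r\}$ and $K=1$, it is the flow relaxation of the group Steiner problem.

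Define $\mathrm{RES}=\max_S\mathrm{LP}(S)$. This is the best lower bound that any phase of such an algorithm can supply, whatever was bought earlier.

For the hull relaxation, let $P_g$ be the convex hull of the incidence vectors of rooted subtrees with at least $k_g$ terminals of $g$. Put

$$\mathrm{HULL}=\min\Big\{\sum_{v\neq r} c_vx_v : x\in\bigcap_g P_g\Big\}.$$

This program implies every inequality valid for a single group, including all knapsack cover inequalities. We have

$$\mathrm{RES}\le\mathrm{HULL}\le\mathrm{OPT}.$$

For the first inequality, write $x\in P_g$ as an average of subtrees. Mark $k_g^S$ terminals of $g\setminus S$ in each, and let $z^g$ be the average of the marks. Raising $x$ to $1$ on $S$ gives a solution of (2.1).

**2.3 Integrality gap of the residual relaxations.** The example in [14] defeats the first relaxation. Repeating it at many scales defeats all of them.

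**THEOREM 2.1.** *For every integer $L\ge2$ there is an instance with one group, on a tree of height two, with $K<L^L$, $\mathrm{OPT}=L$ and $\mathrm{RES}\le3$.*

*Proof.* Join the root, by edges of cost $1$, to the centers of $L$ small stars. Star $i$ has $L^i$ leaves, for $0\le i<L$. Let $K=\sum_iL^i$. Join the root also, by an edge of cost $L$, to the center of a large star with $K$ leaves. All leaves cost zero and form one group with requirement $K$. A solution needs the large center or all the small centers, so $\mathrm{OPT}=L$.

If $S$ contains the large center or all the small centers, then $\mathrm{LP}(S)=0$. Otherwise let $i$ be the largest index of a small center outside $S$. The residual requirement $k$ is at least $L^i$.

Set $x=1$ on $S$ and on the small stars of index at least $i$, and set $z=1$ on their leaves outside $S$. The missing amount $d$ is at most $\sum_{j<i}L^j\le k/(L-1)$. Supply it by setting $x=d/k$ on the entire large star and $z=d/K$ on each of its leaves. The cost is $1+Ld/k\le3$. □

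This gives a gap of $\Omega(\log K/\log\log K)$ for $\mathrm{RES}$. It says nothing about $\mathrm{HULL}$, which equals $\mathrm{OPT}$ when there is one group.

## 3 The Lower Bound

We first give a sufficient condition for exactness. We then build the tree, estimate the cost of its subtrees, and define the groups.

**3.1 Exact networks.** Order the children of every vertex from left to right. Let $\mathrm{Left}(v)$ be the set of leaves preceding all leaves of $T_v$.

**DEFINITION 3.1.** *A network with such an ordering is* left-nested *if, for every vertex $v$, the sets $g\cap\mathrm{Left}(v)$, over all groups $g$ meeting $T_v$, are totally ordered by inclusion.*

A network with one group is left-nested. The property survives dropping groups, and removing a common set of terminals from all groups. On a star it is the familiar elimination property of totally balanced matrices, whose covering programs are integral; see Hoffman, Kolen and Sakarovitch [12].

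**THEOREM 3.2.** *Consider a left-nested network, an integer $k\ge1$, and a vector $x$ with $x_r=1$ and $0\le x_v\le x_{p(v)}$. There is a random rooted subtree $X$ with $\Pr[v\in X]=x_v$ and the following property. Suppose a group $g$ has weights $0\le z_t\le x_t$ on its terminals, with $z(T_v)\le kx_v$ whenever $x_v<1$. Then $|X\cap g|\ge k$ with probability one, provided that either*

**(a)** *$k=1$ and $z(g)\ge1$, or*

**(b)** *$z(g)\ge5k$.*

*In particular, every left-nested network is exact.*

*Proof.* We define the events $A_v=\{v\in X\}$ in preorder, as finite unions of half-open subintervals of $[0,1)$. Start with $A_r=[0,1)$.

When we reach $v$, let $U_g(v)$ be the event that fewer than $k$ terminals of $g\cap\mathrm{Left}(v)$ have been chosen. For the groups meeting $T_v$, these events form a chain. We can therefore choose $A_v\subseteq A_{p(v)}$ of measure $x_v$ so that, for each such group,

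$$A_v\subseteq U_g(v)\qquad\text{or}\qquad A_v\supseteq A_{p(v)}\cap U_g(v).\tag{3.1}$$

To do so, fill the sets $A_{p(v)}\cap U_g(v)$ from smallest to largest, and then the rest of $A_{p(v)}$, stopping at measure $x_v$.

Fix $g$, and suppose the event $F=\{|X\cap g|<k\}$ has positive probability. Consider only vertices whose subtrees meet $g$. Call $v$ *fresh* if $x_v<1$ and $A_v\subseteq U_g(v)$. Every other nonroot vertex satisfies the second alternative in (3.1).

The events $U_g$ shrink along the preorder. Hence, if $w$ is the lowest fresh ancestor of a terminal $t\in g$, then

$$A_t\supseteq A_w\cap U_g(t).\tag{3.2}$$

If $t$ has no fresh ancestor, the same argument gives $A_t\supseteq U_g(t)\supseteq F$. There are at most $k-1$ terminals of this last kind, since all are chosen on $F$.

For fresh $w$, let $D_w\subseteq A_w$ be the event that the $k$th chosen terminal of $g$ lies in $T_w$. These events are disjoint for incomparable vertices, and disjoint from $F$. On $A_w\setminus D_w$, fewer than $k$ terminals have been chosen when $T_w$ is finished.

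In case (a), every terminal has a lowest fresh ancestor $w$, and (3.2) gives $D_w=A_w$. Summing over the topmost of these ancestors,

$$z(g)\le\sum_wx_w=\sum_w\Pr[D_w]\le1-\Pr[F]<1,$$

a contradiction.

In case (b), call a fresh vertex *spent* if $\Pr[D_w]\ge x_w/2$. Summing over the topmost spent vertices shows that terminals with a spent ancestor have total weight at most $k\sum_wx_w\le2k$.

Now let $t$ have a fresh ancestor but no spent ancestor, and let $w$ be its lowest fresh ancestor. By (3.2),

$$\Pr[A_t\cap U_g(t)]\ge\Pr[A_w\setminus D_w]\ge x_w/2\ge z_t/2.$$

Each outcome lies in $A_t\cap U_g(t)$ for at most $k$ terminals $t\in g$. These terminals therefore also have total weight at most $2k$. Altogether $z(g)\le(k-1)+2k+2k<5k$, again a contradiction.

Exactness follows by applying (a) to an optimal solution of the flow relaxation. □

**3.2 The tree.** Fix an integer $H\ge16$, and put

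$$b=4H^4,\qquad q=\frac b2\Big(1-\frac1H\Big),\qquad R=8^H.$$

Let $W$ be the complete ordered $b$-ary tree of height $H$. We call its elements *nodes*, to distinguish them from the vertices of $T$.

For a node $a$, let $E(a)$ consist of the nodes that precede $a$ in preorder and are not its ancestors. These are the nodes whose subtrees are finished before a depth-first search enters $a$. If $a'\in E(a)$, or if $a'$ is an ancestor of $a$, then $E(a')\subseteq E(a)$.

A *coloring* $\omega$ assigns a set $\omega(a)\subseteq[H]=\{1,\dots,H\}$ to each nonroot node. In the rest of this section, $\omega$ is uniformly random unless it is explicitly fixed.

The internal vertices of $T$ are the distinct pairs

$$a^\omega=\big(a,\ \omega|_{E(a)}\big).$$

The parent of $a^\omega$ is $p(a)^\omega$, which is well defined because $E(p(a))\subseteq E(a)$. Order siblings by their nodes in $W$, breaking ties arbitrarily. For each coloring, $a\mapsto a^\omega$ is then an order-preserving embedding of $W$ in $T$.

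To every vertex $v$ at depth $H$, attach disjoint sets of leaves $B_1(v),\dots,B_H(v)$, in this order, with $|B_j(v)|=R^{j-1}$. We call these sets *bundles*. Their leaves cost zero. A vertex $v$ at depth $1\le h\le H$ that is a copy of node $a$ has cost

$$c_v=2^{-h}\Pr[a^\omega=v].$$

Fix a rooted subtree $X$ of $T$. Say that node $a$ is *bought* if $a^\omega\in X$, and let $n_h$ be the number of bought nodes at depth $h$. Then

$$c(X)=\sum_{h=1}^H\nu_h,\qquad\text{where }\nu_h=2^{-h}\,\mathbf E[n_h].\tag{3.3}$$

**3.3 Basic estimate.** Define a set of colors $M(a)$ for each node. At a leaf of $W$, put $M(a)=[H]$ if $a$ is bought, and $M(a)=\emptyset$ otherwise. At an internal node, put

$$M(a)=\bigcup_{u\text{ child of }a}\big(M(u)\cap\omega(u)\big).$$

A color is *collected* if it belongs to $M$ at the root. This means that it appears at every nonroot node on the path to some bought leaf. Let $\mu$ be the expected number of collected colors.

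**THEOREM 3.3.** *Every rooted subtree $X$ satisfies $c(X)\ge\mu H/5$.*

*Proof.* We define the set $Q(a)$ of colors still wanted on entering $a$. At the root it is $[H]$. If $a$ has children $u_1,\dots,u_b$, put

$$Q(u_i)=Q(a)\setminus\bigcup_{j<i}\big(M(u_j)\cap\omega(u_j)\big).$$

Write

$$\alpha_a=|Q(a)|,\qquad Z_a=|Q(a)\cap M(a)|,\qquad Y_a=|Q(a)\cap M(a)\cap\omega(a)|,$$

with $Y_a$ defined for nonroot nodes only. By definition,

$$\alpha_{u_1}=\alpha_a,\qquad\alpha_{u_{i+1}}=\alpha_{u_i}-Y_{u_i},\qquad Z_a=\sum_iY_{u_i}.\tag{3.4}$$

Whether a node $u$ is bought depends only on the colors in $E(u)$. Consequently $M(u)$ depends only on the colors in $E(u)$ and at proper descendants of $u$, while $Q(u)$ depends only on those in $E(u)$. Neither depends on $\omega(u)$. Conditional on the colors of all other nodes, $Y_u$ is therefore binomial with parameters $Z_u$ and $1/2$. Its first two conditional moments are $Z_u/2$ and $(Z_u^2+Z_u)/4$.

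Let $W_h$ be the set of nodes at depth $h$. The first moment and (3.4) give

$$2^{-h}\,\mathbf E\sum_{a\in W_h}Z_a=\mu\qquad(0\le h\le H).\tag{3.5}$$

Now introduce the potential

$$\Phi_a=\alpha_a^2-(\alpha_a-Z_a)^2=2\alpha_aZ_a-Z_a^2\ \ge0.$$

By (3.4), it is a telescoping sum over the children of $a$:

$$\Phi_a=\sum_u\big(\alpha_u^2-(\alpha_u-Y_u)^2\big)=\sum_u\big(2\alpha_uY_u-Y_u^2\big).$$

Substituting the two moments gives

$$\mathbf E[\Phi_a]=\sum_u\mathbf E\Big[\frac{\Phi_u}2+\frac{Z_u^2-Z_u}4\Big].$$

Put $\phi_h=2^{-h}\,\mathbf E\sum_{a\in W_h}\Phi_a$ and $s_h=2^{-h}\,\mathbf E\sum_{a\in W_h}Z_a^2$. The last identity and (3.5) yield

$$\phi_{h-1}=\phi_h+\frac{s_h-\mu}2.$$

Since $\phi_0\le2H\mu$ and $\phi_H\ge0$, summing over $h$ gives

$$\sum_{h=1}^Hs_h\le5H\mu.$$

Because $X$ is a rooted subtree, $Z_a=0$ unless $a$ is bought. The Cauchy–Schwarz inequality applied to (3.5) thus gives $\mu^2\le\nu_hs_h$. A second application gives

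$$H\mu\le\sum_{h=1}^H\sqrt{\nu_hs_h}\le\sqrt{c(X)\cdot5H\mu},$$

which proves the theorem. □

**3.4 The groups.** Call a leaf of $W$ *$j$-open* if every nonroot node on its path carries color $j$. Call $(\omega,j)$ *regular* if every internal node has at least $q$ children carrying $j$.

By Hoeffding's inequality, a given node fails this test with probability at most $e^{-b/(2H^2)}=e^{-2H^2}$. There are fewer than $b^H\le e^{H^2}$ internal nodes. So, for each $j$,

$$\Pr[(\omega,j)\text{ is regular}]\ge1-e^{-H^2}.\tag{3.6}$$

For every regular pair, create a group with requirement $R^{j-1}$:

$$g(\omega,j)=\bigcup_{a\text{ leaf of }W}\ \bigcup_{i<j}B_i(a^\omega)\quad\cup\bigcup_{a\text{ is }j\text{-open}}B_j(a^\omega).$$

Thus $K=R^{H-1}$ and $N\le2Kb^H\le K^2$.

**LEMMA 3.4.** *This network is left-nested.*

*Proof.* Let $v$ be an internal vertex, a copy of node $a$. If $g(\omega,j)$ meets $T_v$, then $a^\omega=v$, so $v$ determines $\omega$ on $E(a)$.

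The terminals of this group in $\mathrm{Left}(v)$ are those below the vertices $u^\omega$, where $u$ is a leaf of $W$ in $E(a)$. Since $E(u)\subseteq E(a)$, these vertices are the same for all groups meeting $T_v$.

Let $d$ be the largest integer, at most the depth of $a$, such that the first $d$ nonroot nodes on the path to $a$ carry $j$. A leaf $u\in E(a)$ is $j$-open exactly when both of the following hold:

(1) the lowest common ancestor of $u$ and $a$ has depth at most $d$;

(2) every node strictly below that ancestor on the path to $u$ carries $j$.

The nodes in (2) lie in $E(a)$, so their colors are determined by $v$. Therefore $g(\omega,j)\cap\mathrm{Left}(v)$ depends only on $(j,d)$, and increases with $d$. It is also contained in the corresponding set for any larger color, which includes all bundles $B_1,\dots,B_j$ at all these vertices. The sets form a chain in the lexicographic order of $(j,d)$.

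Finally, let $t$ be a leaf attached to $v$. Every group containing $t$ contains all leaves attached to $v$ before $t$. The chain at $t$ is thus obtained from a subchain at $v$ by adding a common set. □

**LEMMA 3.5.** $\mathrm{HULL}\le4H$.

*Proof.* Set $x_v=q^{-h}$ at depth $h\le H$, and $x_t=q^{-H}$ on all bundle leaves. The cost is

$$\sum_{h=1}^H\Big(\frac b{2q}\Big)^h=\sum_{h=1}^H\Big(1-\frac1H\Big)^{-h}\le4H.$$

Fix a group $g=g(\omega,j)$. Walk down $W$, choosing uniformly among the children carrying $j$ at each step. Take the image of this path in $T$, together with the bundle $B_j$ at its end. This subtree meets the requirement of $g$. By regularity, it contains each vertex $v$ with probability $y_v\le x_v$.

We enlarge it from the top down to obtain marginals exactly $x$. Once $p(v)$ has marginal $x_{p(v)}$, the event that $p(v)$ is present and $v$ is absent has probability $x_{p(v)}-y_v\ge x_v-y_v$. Add $v$ on a part of this event of probability $x_v-y_v$. Hence $x\in P_g$. □

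**3.5 Cost.** Say that $X$ *serves* a group $g$ if $|X\cap g|\ge2^{-H}k_g$. Suppose $X$ serves at least half of the groups, counted as indexed pairs $(\omega,j)$. We show that $c(X)\ge2H^2/25$. We may assume $c(X)\le H^2$.

If color $j$ is not collected under $\omega$, then all terminals of $X\cap g(\omega,j)$ lie in bundles of index less than $j$ below bought leaves. Their number is at most

$$n_H\sum_{i<j}R^{i-1}\le\frac{n_HR^{j-1}}{R-1}.$$

Such a group can be served only if $n_H\ge2^{-H}(R-1)\ge4^H/2$. By (3.3), $\mathbf E[n_H]\le2^HH^2$. Markov's inequality bounds the probability of this event by $2H^2/2^H\le1/128$.

Choose $j$ uniformly and independently of $\omega$. By (3.6),

$$\frac\mu H=\Pr[j\text{ is collected}]\ge\frac{1-e^{-H^2}}2-\frac1{128}\ge\frac25.$$

Theorem 3.3 gives $c(X)\ge2H^2/25$. Combining this with Theorem 3.2 and Lemmas 3.4 and 3.5, we obtain the main result.

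**THEOREM 3.6.** *For every integer $H\ge16$ there is a covering Steiner instance on a tree, with overlapping groups, $K=8^{H(H-1)}$ and $N\le K^2$, such that:*

**(1)** *The network is left-nested. Its group Steiner relaxation is therefore exact for all costs and all subfamilies of groups.*

**(2)** *Every rooted subtree that meets a $2^{-H}$ fraction of the requirement for at least half of the groups costs at least $(H/50)\cdot\mathrm{HULL}$.*

*In particular, $\mathrm{OPT}/\mathrm{HULL}=\Omega(\sqrt{\log K})$. The numbers of vertices and groups are at most $2^{2^{O(H\log H)}}$.*

## 4 Extensions

**4.1 Equal requirements.** Give each group $K-k_g$ new private terminals, attached to the root at cost zero and placed to the right of everything else. Raise its requirement to $K$.

Each new leaf meets only one group, and no old set $\mathrm{Left}(v)$ changes. The network stays left-nested, and $\mathrm{OPT}$ and $\mathrm{HULL}$ are unchanged. Thus the gap $\Omega(\sqrt{\log K})$ for full coverage also holds when all requirements are equal.

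**4.2 Unions of exact families.** If $H$ families of groups on one tree are each exact, their union has group Steiner gap at most $H$, since we can solve them separately. The basic estimate shows that this is optimal up to a constant.

**THEOREM 4.1.** *For every integer $H\ge16$ there are $H$ families of groups on one tree, each forming an exact network, whose union has group Steiner integrality gap at least $H/21$.*

*Proof.* In $g(\omega,j)$ keep only the bundles of index $j$, and set the requirement to $1$. For fixed $j$, the proof of Lemma 3.4 gives a chain indexed by $d$, so each color forms an exact family.

The random paths of Lemma 3.5 still give a fractional solution of cost at most $4H$. An integral solution collects $j$ for every regular pair $(\omega,j)$. By (3.6) and Theorem 3.3, it costs at least $(1-e^{-H^2})H^2/5$. □

**4.3 Upper bounds.** We now bound the gap on left-nested networks from above. As in [8], we buy edges with large fractional values and treat separately the groups that this fails to help. We also average the fractional solutions over the phases, so that the number of phases and the rounding loss add instead of multiplying.

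**THEOREM 4.2.** *On every left-nested network with $K\ge2$, we have $\mathrm{OPT}=O(\log K)\cdot\mathrm{RES}$.*

*Proof.* Let $\ell=\lceil\log K\rceil$ and $S_0=\{r\}$. For $i=1,\dots,2\ell$, let $x^i$ be optimal for $\mathrm{LP}(S_{i-1})$, and put $S_i=\{v:x^i_v\ge1/80\}$. Each phase costs at most $80\,\mathrm{RES}$.

Write $S=S_{2\ell}$, and let $\bar x$ be the average of the $x^i$. Define $y=1$ on $S$ and $y=80\bar x$ elsewhere. Then $y$ is nonincreasing along root paths and is less than $1$ outside $S$. Its cost outside $S$ is at most $80\,\mathrm{RES}$.

Fix a group $g$ not satisfied by $S$. Let $\rho_i=k_g^{S_i}$, and let $z^i$ be its weights in phase $i$. Since $\rho_{2\ell}\ge1$, at least $\ell$ phases have $\rho_i>\rho_{i-1}/2$. Call these phases *slow*.

In phase $i$, the weight outside $S_i$ is at least $\rho_i$, and each terminal there has weight below $1/80$. Fewer than $\rho_i$ of these terminals are bought later. In a slow phase, therefore,

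$$z^i(g\setminus S)\ge\tfrac{79}{80}\rho_i\ge\rho_{i-1}/4.$$

Let $k$ be the power of two with $\rho_{2\ell}\le k<2\rho_{2\ell}$. On $g\setminus S$, define

$$z=\frac{40k}{2\ell}\sum_{i\text{ slow}}\frac{z^i}{\rho_{i-1}}.$$

Then $z(g\setminus S)\ge5k$. Also $z(T_v)\le40k\bar x_v\le ky_v$ for $v\notin S$, and $z_t\le40k\bar x_t/\rho_{2\ell}\le y_t$.

The groups $g\setminus S$ form a left-nested network. Apply Theorem 3.2(b) to $y$ once for each $k\in\{1,2,4,\dots,2^\ell\}$. The union of $S$ and the resulting trees is feasible, and its expected cost is at most $80(3\ell+1)\,\mathrm{RES}$. □

For one group we can match Theorem 2.1.

**THEOREM 4.3.** *Over all instances on trees with one group and requirement at most $K$, the worst-case ratio $\mathrm{OPT}/\mathrm{RES}$ is $\Theta(\log K/\log\log K)$.*

*Proof.* Only the upper bound remains. Assume $K\ge16$ and put $\beta=\sqrt{\log K}$. In each phase, solve the residual relaxation and buy the vertices with $x_v\ge1/5$, at cost at most $5\,\mathrm{RES}$. Let $\rho$ and $k$ be the residual requirements before and after this purchase. Stop if $k=0$, and start another phase if $0<k\le\rho/\beta$.

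If $k>\rho/\beta$, put $y=\min\{1,5\beta x\}$, and let $z'=5z$ on the unbought terminals. Their total weight is at least $5k$, and $z'_t\le y_t$. Whenever $y_v<1$, we have $z'(T_v)\le5\rho x_v\le ky_v$. Theorem 3.2(b) now completes the solution at expected cost at most $5\beta\,\mathrm{RES}$.

There are at most $1+\log K/\log\beta$ phases, so the total cost is $O(\log K/\log\log K)\cdot\mathrm{RES}$. □

**4.4 The number of requirement values.** For coverage of a constant fraction of each requirement, the construction is optimal in the number $L$ of distinct positive requirement values.

On a left-nested network, let $x$ be optimal for $\mathrm{LP}(\{r\})$. For a requirement value $\rho\le10$, apply Theorem 3.2(a) to $x$, with weights $z^g/\rho$. For $\rho>10$, apply part (b) to $\min\{1,10x\}$, with weights $z^g$ and $k=\lceil\rho/10\rceil\le\rho/5$. Together these trees meet a tenth of every requirement at expected cost at most $10L\cdot\mathrm{LP}(\{r\})$.

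The instance of Theorem 3.6 has $L=H$, and the same task costs $\Omega(L)\cdot\mathrm{HULL}$ there. The worst-case loss for this task on left-nested networks is therefore $\Theta(L)$.
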